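\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Lm}{\mathbb{L}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Near-optimal convergence rates for regression on a Gaussian covariate in Banach spaces of nontrivial type}
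\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the root mean integrated square error in estimating a bounded $\beta$-H\"older regression function, $0<\beta\le1$. The covariate is a Gaussian element of a separable Banach space, with known law and a small ball exponent $m(h)$ of polynomial order. The response lies in an arbitrary separable Banach space of nontrivial type. Kernel estimates have the rate $h_n^\beta$, where $h_n=m^{-1}(\log n)$. We show that the faster rate $(h_n/\sqrt{\log n})^\beta$ is attainable up to a power of $\log\log n$. For a suitable randomized nonadaptive design, nothing more is assumed. For an i.i.d.\ sample, the parameter set must be covered at that accuracy by $\exp(n^\gamma)$ balls, for some $\gamma<1$. The rate is also a minimax lower bound when the covariate space has type 2, or the covariate is a fractional Brownian motion under the supremum norm, provided that the parameter set contains a ball of radius $h_n^\beta$ whose dimension is a large enough power of $\log n$. Under these conditions no local averaging estimate improves on $h_n^\beta$. The upper bound fails for responses in $c_0$. Its proof replaces orthogonal series by bagging over a random tree.
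\\

\textit{Keywords:} Bagging, Gaussian process, Integrated risk, $K$-convexity, Metric entropy, Minimax rate, Small ball probability, Type 2 Banach space
\end{abstract}

\section{Introduction}\label{sec:1}

Let the covariate $\X$ be a Gaussian random function, let the response $\Y$ take values in a Banach space $\cB$, and consider estimating $\Theta(\x)=\E[\Y\mid\X=\x]$ from $n$ observations. For a $d$-dimensional covariate and a real regression function of smoothness $\beta$, the optimal rate is $n^{-\beta/(2\beta+d)}$, both at a point and in the integrated sense \citep{stone80,stone82}. In infinite dimensions the role of $d$ is taken over by the small ball exponent $m(h)\asymp-\log\Pp[\|\X\|\le h]$. \citet{cc} studied kernel estimates of a parameter lying in a Banach space of type 2. They found that the best rate of these estimates at a point is $h_n^\beta$, where $h_n=m^{-1}(\log n)$, whichever type 2 space is used. Minimax results for real responses, at a point or over classes of covariate distributions, are given in \citet{mas}, \citet{cr} and \citet{meister}.

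This leaves open the best integrated rate among all estimates for a given Gaussian covariate, and whether that rate too is the same in all infinite dimensional spaces of type 2. The problem has been studied for maps between Hilbert spaces under the name of operator learning \citep{lanthaler,agm,amp}; see also \citet{bk}. \citet{liu} solved it for Lipschitz maps between Hilbert spaces when the covariance eigenvalues decay like a power. For an infinite dimensional response, the rate found there is $h_n/\sqrt{\log n}$ in the present notation.

That upper bound comes from truncating a Hermite series, as in \citet{kos}, and it rests on Parseval's identity. In a Banach space the truncation at degree $k$ can have norm exponentially large in $k$, and here $k$ is of order $\log n$. A substitute of the required strength is the subject of the heat smoothing conjecture, which goes back to \citet{mn}. The bounds proved by those authors and by \citet{ei} lose a power of $k$ that depends on the space.

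We obtain the Hilbert space exponent in every space of nontrivial type, without using that conjecture. Suppose that the law of $\X$ is known, $m(h)$ is of polynomial order, and $\Theta$ is bounded and H\"older with exponent $\beta\le1$. Then $(h_n/\sqrt{\log n})^\beta$ is attained, up to a power of $\log\log n$, in two situations. In the first, the covariate values come from a randomized nonadaptive design chosen by the statistician. In the second, the sample is i.i.d., and the metric entropy of the parameter set at that accuracy is at most $n^\gamma$ for some $\gamma<1$. The response space need not have a basis or an order, or be reflexive, and the covariate space is any separable Banach space.

The matching lower bound needs two further conditions, \ref{A2} and \ref{B1} below. The first holds in every covariate space of type 2 and for several standard processes under the supremum norm. The second says that the parameter set is not too small. When the covariate is a Brownian motion and $\beta=1$, the rate is then $1/\log n$ up to iterated logarithms, against $1/\sqrt{\log n}$ for kernel estimates.

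The main tool is Theorem \ref{thm:tree}. It shows that a function of $J$ variables that is nearly of low rank in each variable separately can be recovered with an error that grows only polynomially in $J$. It builds on the fact that bagging \citep{breiman} makes any bounded procedure stable, which we take from \citet{sbw1,sbw2}. The new step is to use this fact at every level of a tree of covariate values.

Section \ref{sec:2} describes the model. Section \ref{sec:3} presents the tree design and the resulting entropy bound. The rates are stated in Section \ref{sec:4}, and Section \ref{sec:5} lists what remains open. All proofs are in Section \ref{sec:6}.

\section{Regression model}\label{sec:2}

Let $\cC$ and $\cB$ be real separable Banach spaces, and let $\X$ be a centered Gaussian element of $\cC$ with known law $\mu$. Put $\phi(h)=\Pp[\|\X\|\le h]$. For a random element $W$, or a function on a probability space, write $\|W\|_2=(\E\|W\|^2)^{1/2}$. The Euclidean norm is $|\cdot|$, the standard Gaussian measure on $\R^D$ is $\nu_D$, and $c,C$ are positive constants that may change from line to line. We use two assumptions on the covariate. The second is needed only for lower bounds.
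\begin{enumerate}[label=A(\roman*),ref=A(\roman*)]
\item\label{A1} As $h\to0^+$, $-\log\phi(h)\asymp m(h)=(1/h)^{t_2}(\log(1/h))^{t_3}$, where $t_2>0$ and $t_3\ge0$.
\item\label{A2} The image of $\X$ under some bounded linear map into a separable space of type 2 satisfies \ref{A1} with the same $m$.
\end{enumerate}
If $\cC$ has type 2, then \ref{A1} implies \ref{A2}. Both assumptions hold for fractional Brownian motion with Hurst index $H$ under the $L_p$-norm, $2\le p\le\infty$, with $m(h)=h^{-1/H}$ \citep{lishao,bronski}. We have $m^{-1}(k)\asymp k^{-1/t_2}(\log k)^{t_3/t_2}$, and we set
\begin{align}\label{eq:rates}
h_n=m^{-1}(\log n),\qquad \rho_n=\frac{h_n}{\sqrt{\log n}},\qquad \lambda_n=\log\log n,\qquad A=2+\frac{2}{t_2}.
\end{align}

Fix $0<\beta\le1$ and $\sigma\ge0$. Let the parameter set $\cK$ be a nonempty subset of the unit ball of $\cB$; it may depend on $n$. Denote by $\cF(\beta,\cK)$ the class of maps $\Theta:\cC\to\cK$ with $\|\Theta(\x)-\Theta(\x')\|\le\|\x-\x'\|^\beta$ for all $\x,\x'$. The model consists of all conditional distributions of $\Y$ whose mean $\Theta$ belongs to $\cF(\beta,\cK)$ and which satisfy $\E[\|\Y-\Theta(\x)\|^2\mid\X=\x]\le\sigma^2$ for every $\x$. Given $\X_1,\dots,\X_n$, the responses are drawn independently from this conditional distribution. For $\X_1,\dots,\X_n$ i.i.d.\ with law $\mu$, the minimax risk is
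\begin{align*}
R_n(\cK)=\inf_{\widehat\Theta_n}\ \sup\ \Big(\E\int\|\widehat\Theta_n(\x)-\Theta(\x)\|^2\mu(d\x)\Big)^{1/2}.
\end{align*}
The supremum is over the model, and the estimates may be randomized. We define $R_n^*(\cK)$ by also minimizing over the joint law of $(\X_1,\dots,\X_n)$, which is chosen before any response is seen. Thus $R_n^*(\cK)\le R_n(\cK)$.

Let $\varepsilon_i$ be independent random signs. A space has type $p$ if $\|\sum\varepsilon_iv_i\|_2\le C(\sum\|v_i\|^p)^{1/p}$ for all finite sequences, and it has nontrivial type if this holds for some $p\in(1,2]$. Let $e(\cK,s)$ be the infimum of those $\epsilon$ for which $\cK$ is covered by at most $\exp(s)$ balls of radius $\epsilon$ centered in $\cK$.

\begin{example}[\textbf{Responses of high dimension}]\label{ex:1}
Let $\cK$ be the unit ball of a subspace of dimension $q\le n^\theta$, where $\theta<1$. It has an $\epsilon$-net of size $(3/\epsilon)^q$. So for $\theta<\gamma<1$, $e(\cK,n^\gamma)$ tends to zero faster than any power of $n$.
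\end{example}

\begin{example}[\textbf{Logarithmic smoothness}]\label{ex:2}
Let $\cB_1\subset\cB_2\subset\cdots$ be subspaces with $\dim\cB_q=q$, for instance those generated by a Schauder basis. For $\alpha>0$ put
\begin{align*}
\cK_\alpha=\{v:\ \|v\|\le1,\ \dist(v,\cB_q)\le(\log(q+2))^{-\alpha}\text{ for all }q\}.
\end{align*}
Taking $q=\lceil n^{1/4}\rceil$ gives $e(\cK_\alpha,\sqrt n)\le C(\log n)^{-\alpha}$. The usual smoothness conditions on curves give polynomial decay in $q$, which is far stronger.
\end{example}

\begin{example}[\textbf{Polynomial widths}]\label{ex:3}
We say that $\cK$ has polynomial widths if there are $s,C>0$ such that, for every $q$, it lies within distance $Cq^{-s}$ of a subspace of dimension at most $q$. After scaling, this covers bounded sets of H\"older curves under the supremum norm, and of operators with H\"older kernels under the operator norm. It also covers the probability measures on a cube under the Wasserstein distance $W_1$. In the last case the response is the point mass at the observation, and $\Theta(\x)$ is the whole conditional distribution.
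\end{example}

\section{Bagging on a tree design}\label{sec:3}

Two constants of a separable Banach space $\cV\ne\{0\}$ enter our bounds. Let $\Pi_i$ be the projection onto the Hermite polynomials of degree $i$. The $K$-convexity constant $\kappa(\cV)\ge1$ is the supremum over $D$ of the norm of $\Pi_1$ on $L_2(\nu_D;\cV)$. For $1<p\le2$, let $\tau_p(\cV)$ be the least constant such that
\begin{align}\label{eq:tau}
\E\Big\|\sum_{i=1}^Q\varepsilon_iv_i^*\Big\|\le\tau_p(\cV)\,Q^{1/p}
\end{align}
for all $Q$ and all $v_i^*$ in the unit ball of the dual $\cV^*$. If $\cV$ has nontrivial type, then $\kappa(\cV)<\infty$, and $\tau_p(\cV)<\infty$ for some $p>1$ \citep{pisier82}. If $\dim\cV=q$, then $\kappa(\cV)\le C\log(2q)$ and $\tau_2(\cV)\le\sqrt q$ \citep[Chapters 2 and 3]{pisier89}.

\subsection{The estimate}\label{subsec:3_1}

Let $\psi_1,\dots,\psi_r\in L_4(\nu_D)$ be orthonormal in $L_2(\nu_D)$. Put $k(z,z')=\sum_l\psi_l(z)\psi_l(z')$ and $k_0=(\int k(z,z)^2\nu_D(dz))^{1/2}$. For a bounded Borel map $G:(\R^D)^J\to\cV$, let $T_jG$ be the result of applying the integral operator with kernel $k$ in the $j$th variable. Define
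\begin{align*}
\delta_G(\z)=\sum_{j=1}^J\|G(\z)-T_jG(\z)\|^2,\qquad
\delta_G^j(z_1,\dots,z_j)=\int\delta_G(z_1,\dots,z_j,w)\,\nu_D^{J-j}(dw).
\end{align*}
Let $\eta>0$, and let $\cG$ be a countable, enumerated class of Borel maps from $(\R^D)^J$ into the unit ball of $\cV$ such that
\begin{align}\label{eq:defect}
\int\delta_G\,d\nu_D^J\le\eta^2\qquad\text{for all }G\in\cG.
\end{align}
In a Hilbert space, \eqref{eq:defect} implies that $T_1\cdots T_JG$ is close to $G$. In other spaces each $T_j$ may enlarge the error by a constant factor. The estimate below never composes these operators.

Consider the rooted tree of depth $J$ in which every internal vertex has $Q\ge2$ children. Its vertices are the words $v$ of length $|v|\le J$ in the letters $1,\dots,Q$. Attach independent marks with law $\nu_D$ to the vertices other than the root, and let $\z_v\in(\R^D)^{|v|}$ list the marks on the path to $v$. At each leaf we observe $\y_v=y(\z_v,U_v)\in\cV$. Here $y$ is an unknown Borel map, the $U_v$ are i.i.d.\ and independent of the marks, and $\|\y_v\|_2<\infty$.

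Attach also independent fair bits $b_v$ to the vertices other than the root. Call a vertex \emph{active} if all the bits on the path to it, including its own, equal 1. The root is always active. Put
\begin{align*}
L(G)=\Big(\frac2Q\Big)^J\sum_{\substack{|v|=J\\ v\text{ active}}}\|G(\z_v)-\y_v\|^2,\qquad
S(G)=\sum_{j=0}^J\Big(\frac2Q\Big)^j\sum_{\substack{|v|=j\\ v\text{ active}}}\delta_G^j(\z_v).
\end{align*}
Let $M$ be the first element of $\cG$ at which $L+JS$ is within $\eta^2$ of its infimum. The estimate $\widehat G$ is the average of $M$ over all configurations of the bits in which the first child of the root has bit 0.

\begin{theorem}\label{thm:tree}
Assume \eqref{eq:defect}. Let $(\Z,\y)$ have the law of the pair $(\z_v,\y_v)$ at a leaf, and be independent of $\widehat G$. Then
\begin{align*}
\|\widehat G(\Z)-\y\|_2\le3\inf_{G\in\cG}\|G(\Z)-\y\|_2+6J\eta+3Jk_0^{1/2}\big(\tau_p(\cV)Q^{1/p-1}\big)^{1/4}.
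\end{align*}
\end{theorem}

\subsection{Recovery and metric entropy}

To apply Theorem \ref{thm:tree}, we write the high frequency part of $\X$ as a sum of $J$ independent Gaussian pieces, where $J$ is of order $(\log n)/\lambda_n^2$. After slight smoothing, $\Theta$ is nearly a polynomial of degree $O(\lambda_n)$ in each piece.

\begin{theorem}\label{thm:rec}
Assume \ref{A1}, and fix $\theta>0$ and $p\in(1,2]$. There are $C$ and $n_0$, depending only on $\mu,\theta,p$, such that the following hold for $n\ge n_0$. Let $\kappa(\cV)\le\lambda_n^2$ and $\tau_p(\cV)\le\exp(\lambda_n^2)$, let $\epsilon\ge0$, and put
\begin{align*}
\epsilon_n=\big(\kappa(\cV)\lambda_n^A\rho_n\big)^\beta+\epsilon.
\end{align*}
\begin{enumerate}[label=(\alph*)]
\item There are a random design of at most $n^\theta$ points of $\cC$ and an estimate $\widetilde\Theta$ with the following property. Let $\Theta$ be a Borel map into the unit ball of $\cV$ with $\|\Theta(\x)-\Theta(\x')\|\le\|\x-\x'\|^\beta+\epsilon$. Let the observations be drawn independently from a conditional distribution whose mean square distance from $\Theta(\x)$ is at most $\epsilon^2$ at every $\x$. Then $\|\widetilde\Theta(\X)-\Theta(\X)\|_2\le C\epsilon_n$ for $\X$ independent of the data.
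\item Let $\cV$ be a closed subspace of $\cB$. Suppose that every point of $\cK$ is within $\epsilon$ of a finite subset $\cK'$ of the unit ball of $\cV$. Then $\cF(\beta,\cK)$ contains a $C\epsilon_n$-net of itself in $L_2(\mu;\cB)$ with at most $2(\#\cK')^{n^\theta}$ elements.
\end{enumerate}
\end{theorem}

The conclusion of (b) does not involve the design. This is how we pass from the tree to an i.i.d.\ sample.

\section{Convergence rate}\label{sec:4}

Our main result is the following upper bound, in the notation \eqref{eq:rates}.

\begin{theorem}\label{thm:up}
Assume \ref{A1}, let $\cB$ have nontrivial type, and fix $0<\gamma<1$. There is a constant $C$ such that, for all sufficiently large $n$ and every nonempty subset $\cK$ of the unit ball of $\cB$,
\begin{align}
R_n^*(\cK)&\le C(\lambda_n^A\rho_n)^\beta,\label{eq:up1}\\
R_n(\cK)&\le C\big[(\lambda_n^A\rho_n)^\beta+e(\cK,n^\gamma)\big].\label{eq:up2}
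\end{align}
\end{theorem}

\subsection{Lower bound on the convergence rate}

A space $\cB$ of nontrivial type has finite cotype. By \citet{flm}, there is therefore a number $b=b(\cB)$ with the following property. If $d\ge2$ and a subspace has dimension at least $d^b$, there is a linear map $\iota$ from $\R^d$ into that subspace with
\begin{align}\label{eq:dvor}
|y|/2\le\|\iota y\|\le|y|\qquad\text{for all }y\in\R^d.
\end{align}
We require the parameter set to contain a small ball of moderate dimension.
\begin{enumerate}[label=B(\roman*),ref=B(\roman*)]
\item\label{B1} For all sufficiently large $n$, $\cK$ contains the ball of radius $h_n^\beta$ about the origin in some subspace of dimension at least $(\log n)^{3b}$.
\end{enumerate}

\begin{theorem}\label{thm:low}
Let $\cB$ have nontrivial type, and assume \ref{A1}, \ref{A2} and \ref{B1}. For some $c>0$ and all sufficiently large $n$ the following hold, even when $\sigma=0$.
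\begin{enumerate}[label=(\alph*)]
\item $R_n(\cK)\ge R_n^*(\cK)\ge c\rho_n^\beta$.
\item For an i.i.d.\ sample, every estimate with values in the convex hull of $0,\Y_1,\dots,\Y_n$ has maximal risk at least $ch_n^\beta$.
\end{enumerate}
\end{theorem}

Part (b) covers nearest neighbor estimates, and kernel estimates with any nonnegative kernel and any data-driven bandwidth. The set $\cK_\alpha$ of Example \ref{ex:2} contains the ball of radius $(\log(q+2))^{-\alpha}$ in $\cB_q$, so it satisfies \ref{B1}. Theorems \ref{thm:up} and \ref{thm:low} now give the following.

\begin{corollary}\label{cor}
Assume \ref{A1} and \ref{A2}, and let $\cB$ be infinite dimensional and of nontrivial type. For all sufficiently large $n$, each of the following risks lies between $c\rho_n^\beta$ and $C(\lambda_n^A\rho_n)^\beta$:
\begin{enumerate}[label=(\alph*)]
\item $R_n^*(\cK)$, where $\cK$ is the whole unit ball of $\cB$;
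\item $R_n(\cK)$, where $\cK$ is the unit ball of any subspace of dimension between $(\log n)^{3b}$ and $n^\theta$, for a fixed $\theta<1$;
\item $R_n(\cK_\alpha)$, where $\alpha\ge\beta(1/t_2+1/2)$.
\end{enumerate}
\end{corollary}

For fractional Brownian motion under the $L_p$-norm, $2\le p\le\infty$, these minimax risks equal $(\log n)^{-\beta(H+1/2)+o(1)}$, while local averaging cannot do better than $(\log n)^{-\beta H}$. For any Gaussian covariate in a type 2 space satisfying \ref{A1}, the two exponents are $\beta(1/t_2+1/2)$ and $\beta/t_2$.

\subsection{Response spaces without type}

The type assumption can be dropped for small parameter sets, but not in general.

\begin{theorem}\label{thm:notype}
Assume \ref{A1}, and let $n$ be sufficiently large.
\begin{enumerate}[label=(\alph*)]
\item If $\cB$ is any separable Banach space and $\cK$ is a fixed subset of its unit ball with polynomial widths, then $R_n(\cK)\le C(\lambda_n^{A+1}\rho_n)^\beta$.
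\item Assume also \ref{A2}, and fix $0<\theta<1$. If $\cB=c_0$ and $\cK$ is the unit ball of the span of the first $\lceil n^\theta\rceil$ coordinate vectors, then $R_n(\cK)\ge ch_n^\beta$.
\end{enumerate}
\end{theorem}

By part (b) and Example \ref{ex:1}, the bound \eqref{eq:up2} is false in $c_0$.

\section{Concluding remarks}\label{sec:5}

\citet{cc} observed that the rate of kernel estimates is the same in all response spaces of type 2. Under the conditions of Corollary \ref{cor}, the exponent of the minimax integrated rate is also the same in all of them, but it is larger by $\beta/2$. There is no conflict with lower bounds at a fixed point, since the least favorable function there depends on the point.

Several questions are not settled here. The upper and lower bounds differ by a power of $\log\log n$. We have not removed the entropy term from \eqref{eq:up2}, so for the whole unit ball our result requires the tree design. For a response of fixed finite dimension our upper bounds need not be sharp, as the Hilbert space results of \citet{liu} show. Finally, the estimates use the law of the covariate, and no efficient way of computing them is offered.

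\section{Proofs and mathematical details}\label{sec:6}

Standard facts on Gaussian processes and on sums in spaces of type $p$ are used as in \citet{lt}.

\subsection{Approximation of Gaussian covariates}

We use a theorem of \citet{lilinde}, also stated in \citet{lishao}. Under \ref{A1}, for each $k\ge2$ there is a subspace of the Cameron--Martin space, of dimension at most $k$, such that the component of $\X$ orthogonal to it has $\|\cdot\|_2$-norm at most $Cm^{-1}(k)\log k$. The factor $\log k$ can be omitted if $\cC$ has nontrivial type. Enlarging the subspace can only reduce this norm. Taking sums of these subspaces over dyadic $k$, we obtain an expansion $\X=\sum_j\xi_je_j$, with independent standard normal $\xi_j$, such that
\begin{align}\label{eq:ll}
\Big\|\sum_{j>k}\xi_je_j\Big\|_2\le Cm^{-1}(k)\log k\qquad(k\ge2).
\end{align}
Again the logarithm is absent if $\cC$ has nontrivial type.

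\begin{lemma}\label{lem:proj}
Under \ref{A2}, for all large $d$ there is a linear map $\Lm_d:\cC\to\R^d$ such that $\Lm_d\X$ has law $\nu_d$ and $\|\Lm_d\|\le C\sqrt d/m^{-1}(d)$.
\end{lemma}

\begin{proof}
We may assume that $\cC$ has type 2. Suppose that $\X=\X'+\X''$ with independent centered Gaussian summands, and that $\X'$ lives in a subspace of dimension at most $k$, where $k$ is large. We claim that
\begin{align}\label{eq:lowl}
l:=\|\X''\|_2\ge c_1m^{-1}(k).
\end{align}
Let $h=m^{-1}(k)$. By \ref{A1} we have $l>0$, and we may suppose that $3l\le h$. Chebyshev's inequality, scaling of the density of $\X'$, and Anderson's inequality give
\begin{align*}
\phi(3l)\ge\tfrac12\Pp[\|\X'\|\le l]\ge\tfrac12(l/h)^k\Pp[\|\X'\|\le h]\ge\tfrac12(l/h)^k\phi(h).
\end{align*}
Since $m(3l)\ge(h/3l)^{t_2}k$, we get $(h/3l)^{t_2}\le C+C\log(h/l)$. This proves \eqref{eq:lowl}.

Choose $D=C_1d$, with $C_1$ a large integer, so that the tail in \eqref{eq:ll} at $k=D$ is at most $c_1m^{-1}(2d)/2$. Let $u:\R^D\to\cC$ be given by $uy=\sum_{j\le D}y_je_j$, and let $\xi=(\xi_1,\dots,\xi_D)$. By \eqref{eq:lowl}, $\|uP\xi\|_2\ge cm^{-1}(d)$ for every orthogonal projection $P$ of corank at most $2d$.

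In a space of type 2, every finite dimensional centered Gaussian element $W$ satisfies $\|W\|_2\le C\sup_v\|vW\|_2$, where $v$ runs over the linear contractions $\cC\to\ell_2$. This is the bound of the $\ell$-norm of an operator by the 2-summing norm of its adjoint \citep{tj}. Let $\mathcal S$ be the set of $D\times D$ matrices $(vu)^*(vu)$. It is convex, as is seen by taking weighted direct sums of contractions. For every $P$ as above we obtain
\begin{align*}
\sup_{\Sigma\in\mathcal S}\tr(P\Sigma)\ge c\,m^{-1}(d)^2.
\end{align*}
If $0\le\Lambda\le I$ and $\tr\Lambda\le d$, the spectral projection $P$ of $\Lambda$ for $[0,1/2]$ has corank at most $2d$ and satisfies $P\le2(I-\Lambda)$. Hence, by the minimax theorem,
\begin{align*}
c\,m^{-1}(d)^2\le\min_\Lambda\sup_{\Sigma\in\mathcal S}\tr((I-\Lambda)\Sigma)=\sup_{\Sigma\in\mathcal S}\sum_{j>d}s_j(\Sigma)\le D\sup_{\Sigma\in\mathcal S}s_d(\Sigma),
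\end{align*}
where $s_j$ is the $j$th largest eigenvalue. The covariance of $v\X$ dominates that of $vu\xi$. So for some contraction $v$ its $d$th eigenvalue is at least $c\,m^{-1}(d)^2/d$. Let $\Lm_d\x$ consist of the first $d$ standardized principal components of $v\x$.
\end{proof}

\subsection{Proofs of theorems}

\begin{proof}[Proof of Theorem \ref{thm:tree}]
Fix $G\in\cG$. A vertex of depth $j$ is active with probability $2^{-j}$, so $\E L(G)=\|G(\Z)-\y\|_2^2$ and $\E S(G)\le(J+1)\eta^2$. By the choice of $M$,
\begin{align}\label{eq:crit}
\E[L(M)+JS(M)]\le\|G(\Z)-\y\|_2^2+3J^2\eta^2=:\Lambda^2.
\end{align}
An automorphism of the tree preserves the joint law of the marks, the $U_v$ and the bits, and it leaves $L$, $S$ and $M$ unchanged. We refer to this as symmetry.

Let $v_j$ be the word consisting of $j$ ones. Consider the events
\begin{align*}
E_j=\{v_j\text{ is active},\ b_{v_{j+1}}=0\}\quad(0\le j<J),\qquad E_J=\{v_J\text{ is active}\}.
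\end{align*}
Put $N_j=\E_b[M\mid E_j]$, where $\E_b$ averages over the bits only. Then $N_0=\widehat G$. On $E_j$, $j<J$, the function $M$ does not depend on the marks or observations in the subtree rooted at $v_{j+1}$. In particular, we may take $(\Z,\y)=(\z_{v_J},\y_{v_J})$. Write $\Z=(Z_1,\dots,Z_J)$. Then
\begin{align}\label{eq:tele}
\y-N_0(\Z)={}&\y-N_J(\Z)+\sum_{j=1}^J\big[(N_j-T_jN_j)-(N_{j-1}-T_jN_{j-1})\big](\Z)\nonumber\\
&+\sum_{j=1}^JT_j(N_j-N_{j-1})(\Z).
\end{align}
We bound the three parts in turn.

First, Jensen's inequality and symmetry give
\begin{align}\label{eq:p1}
\|N_J(\Z)-\y\|_2^2\le2^J\,\E\big[\|M(\Z)-\y\|^2\,\I(E_J)\big]=\E L(M)\le\Lambda^2.
\end{align}

Next, $\delta_G(\z)$ is convex in $G$, and $\Pp[E_j]\ge2^{-j-1}$. For each configuration of bits in $E_j$, the pair $(M,\z_{v_j})$ is independent of $Z_{j+1},\dots,Z_J$. Therefore
\begin{align*}
\E\,\delta_{N_j}(\Z)\le2^{j+1}\E\big[\delta_M^j(\z_{v_j})\I(E_j)\big]
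\le2\Big(\frac2Q\Big)^j\,\E\sum_{|v|=j,\ v\text{ active}}\delta_M^j(\z_v),
\end{align*}
where symmetry is used in the last step. Summing over $j$ and using \eqref{eq:crit}, we get $\sum_{j=0}^J\E\,\delta_{N_j}(\Z)\le2\Lambda^2/J$. The first sum in \eqref{eq:tele} has $2J$ terms $(N_i-T_jN_i)(\Z)$, with distinct pairs $(i,j)$. By the Cauchy--Schwarz inequality, its $\|\cdot\|_2$-norm is at most
\begin{align}\label{eq:p2}
\sqrt{2J}\,(2\Lambda^2/J)^{1/2}=2\Lambda.
\end{align}

For the last sum, fix $j$ and write $v=v_{j-1}$. For $i=1,\dots,Q$ define
\begin{align*}
\zeta_i=\begin{cases}4\,\I(b_{vi}=1,\ b_{vi1}=0)-2\,\I(b_{vi}=0),&j<J,\\ 2\,\I(b_{vi}=1)-2\,\I(b_{vi}=0),&j=J,\end{cases}
\end{align*}
and put $\Delta_i=\E_b[\zeta_iM\mid v\text{ is active}]$. Then $\Delta_1=N_j-N_{j-1}$. The $\zeta_i$ are independent, centered, bounded by 4, and independent of the event that $v$ is active. Fix the marks, the observations and a point $\z$, and choose norm one functionals $v_i^*$ with $v_i^*(\Delta_i(\z))=\|\Delta_i(\z)\|$. Since $\|M(\z)\|\le1$, symmetrization and \eqref{eq:tau} give
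\begin{align}\label{eq:stab}
\sum_{i=1}^Q\|\Delta_i(\z)\|\le\E_b\Big\|\sum_{i=1}^Q\zeta_iv_i^*\Big\|\le8\tau_p(\cV)Q^{1/p}.
\end{align}
Interchanging the subtrees rooted at $v1$ and $vi$ shows that $(\Delta_i,\z_v)$ has the same law as $(\Delta_1,\z_v)$. Also, $(\Delta_1,\z_v)$ is independent of $Z_{j+1},\dots,Z_J$. Let $\Z'$ be $\Z$ with $Z_j$ replaced by a fresh independent copy. It follows from \eqref{eq:stab} that
\begin{align*}
\E\|\Delta_1(\Z')\|=\frac1Q\,\E\int\sum_{i=1}^Q\|\Delta_i(\z_v,w)\|\,\nu_D^{J-j+1}(dw)\le8\tau_p(\cV)Q^{1/p-1}.
\end{align*}
Although $\Delta_1$ depends on $Z_j$, the Cauchy--Schwarz inequality gives pointwise
\begin{align*}
\|T_j\Delta_1(\Z)\|^2\le k(Z_j,Z_j)\,\E'\|\Delta_1(\Z')\|^2,
\end{align*}
where $\E'$ integrates out the fresh copy. Using the same inequality again, together with $\|\Delta_1\|\le2$, we obtain
\begin{align}\label{eq:p3}
\|T_j\Delta_1(\Z)\|_2^2\le k_0\big(\E\|\Delta_1(\Z')\|^4\big)^{1/2}\le8k_0\big(\tau_p(\cV)Q^{1/p-1}\big)^{1/2}.
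\end{align}
Insert \eqref{eq:p1}, \eqref{eq:p2} and \eqref{eq:p3} in \eqref{eq:tele}, and note that $\Lambda\le\|G(\Z)-\y\|_2+2J\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rec}]
(a) Let $J=\lfloor c_2(\log n)/\lambda_n^2\rfloor$, where $c_2\le1$ is chosen below. Note that $\log(1/\rho_n)\le C\lambda_n$. By \eqref{eq:ll}, there is $D\le(\log n)^C$ such that $\|\sum_{j>J+D}\xi_je_j\|_2\le\rho_n$.

Put $s=\rho_n/J$, and round each of $\xi_1,\dots,\xi_J$ to the nearest point of $\{is:i\in\mathbb Z,\ |i|\le s^{-2}\}$. Each rounding error has $\|\cdot\|_2$-norm at most $s$, and $\|e_j\|\le\|\X\|_2$. Let $\mathbf U$ be the rounded version of $\sum_{j\le J}\xi_je_j$. It takes at most $\exp(CJ\lambda_n)$ values. Represent $(\xi_{J+1},\dots,\xi_{J+D})$ as $\overline\Z=J^{-1/2}(Z_1+\dots+Z_J)$, where $\Z$ has law $\nu_D^J$ and is independent of $\mathbf U$. With $\mathbb My=\sum_{j\le D}y_je_{J+j}$ we have
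\begin{align}\label{eq:red}
\|\X-\mathbf U-\mathbb M\overline\Z\|_2\le C\rho_n,\qquad\|\mathbb M\overline\Z\|_2\le Cm^{-1}(J)\log J.
\end{align}

Let $t=(2e\kappa(\cV))^2/J$, which is less than 1 for large $n$. For a Borel map $f$ from $\R^D$ into the unit ball of $\cV$, define
\begin{align}\label{eq:Gf}
G_f(\z)=\int f\big(\sqrt{1-t}\;\overline\z+\sqrt t\,w\big)\,\nu_D(dw).
\end{align}
Let $\cG$ consist of the $G_f$ with $f$ in a countable $L_2(\nu_D;\cV)$-dense set of such maps. Let the $\psi_l$ be the normalized Hermite polynomials of degree at most $a$. By Lemma \ref{lem:smooth}, \eqref{eq:defect} holds with $\eta=2^{-a}\sqrt J$. Choose $a\le C\lambda_n$ so that $J\eta\le\rho_n$.

There are at most $(D+1)^a$ polynomials $\psi_l$, and hypercontractivity gives $\int\psi_l^4d\nu_D\le9^a$. Hence $k_0\le(3(D+1))^a\le\exp(C\lambda_n^2)$. We can thus choose $Q\le\exp(C\lambda_n^2)$ so that the last term in Theorem \ref{thm:tree} is at most $\rho_n$. Since $J\le\log n$, the constants so far do not depend on $c_2$.

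For each value $u$ of $\mathbf U$, take a marked tree and observe the responses at the points $u+\mathbb M\overline\z_v$, where $v$ runs over the leaves. Let $\widehat G_u$ be the estimate of Section \ref{subsec:3_1}. The total number of points is at most $\exp(CJ\lambda_n^2)$, which is at most $n^\theta$ if $c_2$ is small enough.

Put $f_u(y)=\Theta(u+\mathbb My)$. If $W$ has law $\nu_D$ and is independent of $\Z$, then $(\sqrt{1-t}-1)\overline\Z+\sqrt tW$ has independent centered normal coordinates with a common variance at most $2t$. So, by Jensen's inequality and \eqref{eq:red},
\begin{align*}
\|G_{f_u}(\Z)-f_u(\overline\Z)\|_2\le\big(C\sqrt t\,m^{-1}(J)\log J\big)^\beta+\epsilon\le C\epsilon_n.
\end{align*}
Here we used $\sqrt t\le C\kappa(\cV)\lambda_n/\sqrt{\log n}$, $m^{-1}(J)\le C\lambda_n^{2/t_2}h_n$ and $\log J\le\lambda_n$. Since $\|G_f-G_{f_u}\|_2\le\|f-f_u\|_2$, Theorem \ref{thm:tree} yields $\|\widehat G_u(\Z)-f_u(\overline\Z)\|_2\le C\epsilon_n$ for every $u$. With \eqref{eq:red}, this gives $\|\widehat G_{\mathbf U}(\Z)-\Theta(\X)\|_2\le C\epsilon_n$. Finally, let $\widetilde\Theta(\x)$ be the integral of $\widehat G_u(\z)$ with respect to the conditional law of $(\mathbf U,\Z)$ given $\X=\x$. By Jensen's inequality, this does not increase the error.

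(b) Let $\pi$ map each point of $\cB$ to a nearest point of $\cK'$, with ties broken in a fixed order. For $\Theta\in\cF(\beta,\cK)$, apply (a) to $\pi\circ\Theta$, observed without noise and with $2\epsilon$ in place of $\epsilon$. The resulting estimate satisfies $\|\widetilde\Theta(\X)-\Theta(\X)\|_2\le\epsilon_*$, where $\epsilon_*=C\epsilon_n$.

Take $N$ elements of $\cF(\beta,\cK)$ whose mutual distances in $L_2(\mu;\cB)$ exceed $4\epsilon_*$. For some realization of the marks, the average of their $N$ integrated square errors is at most $\epsilon_*^2$. Then at least $3N/4$ of them are recovered within distance $2\epsilon_*$. No two of these produce the same observations, so $3N/4\le(\#\cK')^{n^\theta}$. A maximal separated set is the required net.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
The space $\cV=\cB$ satisfies the conditions of Theorem \ref{thm:rec} for some $p$ and all large $n$. For \eqref{eq:up1}, use part (a) with $\theta=1/2$, repeat each design point $\lfloor\sqrt n\rfloor$ times, and average the responses at that point. If $\cB$ has type $p_0>1$, the averages have root mean square error $\epsilon\le C\sigma n^{(1/p_0-1)/2}=o(\rho_n)$.

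For \eqref{eq:up2}, use part (b) with $\theta=(1-\gamma)/2$, $\epsilon=e(\cK,n^\gamma)+\rho_n$ and $\log\#\cK'\le n^\gamma$. The logarithm of the size of the net is at most $2n^{(1+\gamma)/2}$, and Lemma \ref{lem:net} completes the proof.
\end{proof}

In the lower bounds we use the following remark. If $\|F\|\le1$ and $F$ has Lipschitz constant $C/s$, then $cs^\beta F$ is $\beta$-H\"older with constant 1 for a small $c>0$ not depending on $s$. Indeed, $\min(2,Cx/s)\le2^{1-\beta}(Cx/s)^\beta$. All the alternatives below are observed without noise.

\begin{proof}[Proof of Theorem \ref{thm:low}]
(a) We use the random tensor construction of \citet{liu}. Let $d=\lceil\log_2(2n)\rceil$, so that $\|\Lm_d\|\le C/\rho_n$ by Lemma \ref{lem:proj}. Let $\vartheta(\x)$ have coordinates $2\pi\Phi((\Lm_d\x)_j)$, where $\Phi$ is the standard normal distribution function. Define
\begin{align*}
w(\vartheta)=\bigotimes_{j=1}^d(\cos\vartheta_j,\sin\vartheta_j)\in\R^{2^d}.
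\end{align*}
This is a unit vector, and $w(\vartheta(\X))$ has second moment matrix $2^{-d}I$. The partial derivatives $\partial_jw$ are orthonormal, and each is a translate of $w$, hence 1-Lipschitz.

Let $\mathcal W$ be the set of all the unit vectors $w(\vartheta)$ and $\sum_ju_j\partial_jw(\vartheta)$ with $|u|=1$. It has an $\epsilon$-net of size $(Cd/\epsilon)^{2d}$ for $\epsilon\le1$. By Dudley's bound, its Gaussian width is at most $C\sqrt{d\log d}\le d$. Let $\Gamma$ be a $d^2\times2^d$ matrix of independent standard normal variables. Chevet's inequality gives $\E\sup_{y\in\mathcal W}|\Gamma y|\le2d$. By Gaussian concentration, the event $E(\Gamma)=\{\sup_{y\in\mathcal W}|\Gamma y|\le3d\}$ has probability at least $1-\exp(-d^2/2)$.

Let $\iota$ map $\R^{d^2}$ into the subspace in \ref{B1} and satisfy \eqref{eq:dvor}. On $E(\Gamma)$, the map
\begin{align*}
\Theta_\Gamma(\x)=c\rho_n^\beta\,\iota\big(\Gamma w(\vartheta(\x))\big)/(3d)
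\end{align*}
belongs to $\cF(\beta,\cK)$. Take any design independent of $\Gamma$. Let $P$ be the orthogonal projection onto the span of the vectors $w(\vartheta(\X_i))$, and put $\Gamma'=\Gamma(2P-I)$. Given the design, $\Gamma'$ has the same law as $\Gamma$, and the two matrices produce the same observations. So the squared maximal risk of any estimate is at least
\begin{align*}
\tfrac14\E\big[\|\Theta_\Gamma(\X)-\Theta_{\Gamma'}(\X)\|^2\,\I(E(\Gamma)\cap E(\Gamma'))\big].
\end{align*}
Now $\E|(\Gamma-\Gamma')w(\vartheta(\X))|^2\ge4d^2(1-n2^{-d})\ge2d^2$. By the Cauchy--Schwarz inequality, the complement of $E(\Gamma)\cap E(\Gamma')$ contributes at most $Cd^2\exp(-d^2/4)$ to this expectation. Part (a) follows from \eqref{eq:dvor}.

(b) Let $d=\lceil100\log n\rceil$ and $g(\x)=\Lm_d\x/\sqrt d$, which has Lipschitz constant at most $C/h_n$. Let $F=g/\max(1,|g|)$, and let $\iota$ now map $\R^d$ into the subspace in \ref{B1}. Then $\Theta=ch_n^\beta\iota F$ belongs to $\cF(\beta,\cK)$.

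Put $u=g(\X)/|g(\X)|$. Given $\X$, each $\langle u,g(\X_i)\rangle$ is centered normal with variance $1/d$, so it exceeds $1/4$ with probability at most $e^{-d/32}\le n^{-3}$. Thus, with probability tending to one, $\langle u,F(\X)\rangle\ge1/2$ and $\langle u,F(\X_i)\rangle\le1/4$ for all $i$. On this event $F(\X)$ is at distance at least $1/4$ from the convex hull of $0,F(\X_1),\dots,F(\X_n)$. Apply \eqref{eq:dvor}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:notype}]
(a) Choose a subspace $\cV$ of dimension $q\le(\log n)^C$ such that $\cK$ lies within $\rho_n$ of it. Then $\kappa(\cV)\le C\lambda_n$ and $\tau_2(\cV)\le\sqrt q$. Let $\cK'$ be a $\rho_n$-net of the unit ball of $\cV$, of size at most $(3/\rho_n)^q$. Apply Theorem \ref{thm:rec}(b) with $\epsilon=3\rho_n$ and $\theta=1/2$, and then Lemma \ref{lem:net}.

(b) Let $q=\lceil n^\theta\rceil$ and $d=\lceil4\log_2n\rceil$. For $0<\delta<1$, say that $y\in\R^d$ is near an orthant $O$ if $\dist(y,O)<\delta\sqrt d$. Markov's inequality, applied to $\exp(-\dist(y,O)^2/\delta)$, shows that this has $\nu_d$-probability at most
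\begin{align*}
e^{\delta d}2^{-d}\big(1+(1+2/\delta)^{-1/2}\big)^d\le2^{-d}e^{2\sqrt\delta d}.
\end{align*}
Fix $\delta$ so small that the right side is at most $2^{-d}n^{\theta/2}$.

Give the orthants independent uniform colors $\chi(O)\in\{1,\dots,q\}$. Let $F_\chi(\x)$ have $j$th coordinate
\begin{align*}
\max_{O:\ \chi(O)=j}\Big(1-\frac{\dist(\Lm_d\x,O)}{\delta\sqrt d}\Big)_+,
\end{align*}
where an empty maximum is 0. This map has Lipschitz constant at most $C/h_n$ into $c_0$, so $ch_n^\beta F_\chi\in\cF(\beta,\cK)$.

Let $O_0$ be the orthant containing $\Lm_d\X$, and obtain $\chi'$ from $\chi$ by resampling the color of $O_0$. Given $\X$ and the design, $\chi'$ has the same law as $\chi$. The probability that some $\Lm_d\X_i$ is near $O_0$ is at most $2^{-d}n^{1+\theta/2}$. The probability that $\Lm_d\X$ is near an orthant $O$ with $\chi'(O)=\chi(O_0)$ is at most $n^{\theta/2}/q$. Both bounds tend to zero. Outside these two events, $F_\chi$ and $F_{\chi'}$ agree at every $\X_i$, while $\|F_\chi(\X)-F_{\chi'}(\X)\|=1$. The claim follows as in the proof of Theorem \ref{thm:low}(a).
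\end{proof}

\subsection{Results required to prove Theorems \ref{thm:rec} and \ref{thm:up}}

Exponential bounds for the higher projections in $K$-convex spaces go back to \citet{pisier82}. We include the short Gaussian argument because we need the dependence on $\kappa(\cV)$.

\begin{lemma}\label{lem:smooth}
Let $0<t<1$ and $tJ\ge(2e\kappa(\cV))^2$. Let $G_f$ be given by \eqref{eq:Gf}, and let $T_j$ be $\Pi_0+\dots+\Pi_a$ acting in the $j$th variable. Then $\|G_f-T_jG_f\|_2\le2^{-a}$.
\end{lemma}

\begin{proof}
We first show that $\Pi_i$ has norm at most $(e\kappa(\cV))^i$ on $L_2(\nu_D;\cV)$. Let $W_1,\dots,W_i$ be independent with law $\nu_D$, and put $W=i^{-1/2}\sum_lW_l$. Given $g$, apply $\Pi_1$ to $g(W)$ in each of the variables $W_l$, and call the result $\tilde g$. Then $\|\tilde g\|_2\le\kappa(\cV)^i\|g\|_2$, and
\begin{align*}
\E[\tilde g\mid W]=\frac{i!}{i^i}\,\Pi_ig(W).
\end{align*}
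It suffices to check this identity for real $g$, and then, by density, for $g_u(w)=\exp(\langle u,w\rangle-|u|^2/2)$. In that case $\tilde g=i^{-i/2}\prod_l\langle u,W_l\rangle$, and both sides have inner product $\langle u,u'\rangle^i/i^i$ with every $g_{u'}(W)$. The bound follows from $i^i/i!\le e^i$.

Now fix all the variables except $z_j$, and put $s=(1-t)/J$. For a suitable $w_0\in\R^D$ and $g(w)=f(w_0+\sqrt{s+t}\,w)$,
\begin{align*}
G_f(\z)=\int g\big(\varrho z_j+\sqrt{1-\varrho^2}\,w\big)\nu_D(dw),\qquad\varrho=\Big(\frac{s}{s+t}\Big)^{1/2}\le\frac1{2e\kappa(\cV)}.
\end{align*}
By Mehler's formula this equals $\sum_i\varrho^i\Pi_ig(z_j)$. The $i$th term has norm at most $2^{-i}$ in $L_2(\nu_D;\cV)$. Sum over $i>a$ and integrate over the remaining variables.
\end{proof}

The last lemma is the minimum distance method of \citet{yatracos}, combined with medians of means.

\begin{lemma}\label{lem:net}
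Fix $0<\gamma'<1$. If $\cF(\beta,\cK)$ contains an $\epsilon$-net $\Theta_1,\dots,\Theta_N$ of itself in $L_2(\mu;\cB)$ with $\log N\le2n^{\gamma'}$, then $R_n(\cK)\le5\epsilon+Cn^{-(1-\gamma')/2}$ for all large $n$.
\end{lemma}

\begin{proof}
For each pair $(i,j)$ choose a simple function $H_{ij}:\cC\to\cB^*$ with $\|H_{ij}(\X)\|_2\le1$ and
\begin{align*}
\E\langle H_{ij}(\X),(\Theta_i-\Theta_j)(\X)\rangle\ge\tfrac12\|\Theta_i-\Theta_j\|_2.
\end{align*}
The variable $\langle H_{ij}(\X),\Y\rangle$ has mean $\E\langle H_{ij}(\X),\Theta(\X)\rangle$ and variance at most $(1+\sigma)^2$. Form $\ell=\lceil40n^{\gamma'}\rceil$ disjoint groups of $\lfloor n/\ell\rfloor$ observations, and let $\hat m_{ij}$ be a median of the group means of this variable. By Chebyshev's and Hoeffding's inequalities, every $\hat m_{ij}$ is within $\epsilon'=C\sqrt{\ell/n}$ of its target, except with probability at most $N^2e^{-\ell/8}\le\exp(-n^{\gamma'})$.

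Let $\widehat\Theta_n$ be an element $\Theta_l$ minimizing $\max_{i,j}|\E\langle H_{ij}(\X),\Theta_l(\X)\rangle-\hat m_{ij}|$. Let $\Theta_*$ be an element of the net within $\epsilon$ of $\Theta$. Outside the exceptional event the criterion is at most $\epsilon+\epsilon'$ at $\Theta_*$, and hence also at $\widehat\Theta_n$. So $\widehat\Theta_n$ is within $4(\epsilon+\epsilon')$ of $\Theta_*$ in $L_2(\mu;\cB)$. On the exceptional event the error is at most 2.
\end{proof}

\end{document}
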